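\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ngt}{neg}

\title{The Price of Verifiable Robustness:\\ Branch-and-Bound Lower Bounds That Hold for Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global sensitivity bounds are conservative, so robustness is often verified locally. The verifier computes bounds for each input, relaxes the network accordingly, and branches where the relaxation is loose. We prove that this method can fail on an easy task, however the network is designed or trained. For every $\alpha\in(0,1/4)$ we construct a balanced classification task in $\R^d$ that a polynomial-size ReLU network solves perfectly with Euclidean robustness radius $d^{1/2-\alpha}$. On this task, no network of size at most $\exp(d^{\alpha^2/1500})$ has verified accuracy above $1/2+o(1)$ at radius $d^{\alpha}$. This holds even if the verifier uses $\exp(d^{\alpha^2/1500})$ branches per input and semidefinite relaxations of that size. Depth and weights are unrestricted, and no complexity assumption is used. The proof reduces all input-dependent search trees to one small family of fixed relaxations, and shows that each of them nearly contains almost every point of the opposite class.
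\end{abstract}

\section{Introduction}

A robust model should keep its decision under small perturbations of its input. The simplest guarantee is a global bound on its Jacobian, enforced for example by spectral normalization. Mumcu and Yilmaz \cite{MY} argue that such bounds impose an unnecessary \emph{Price of Robustness}, since an adversary explores only a small region around each input. They propose to control sensitivity along the adversary's ascent trajectory instead.

Control along one trajectory does not exclude other attacks. To turn local control into a guarantee, one must verify the model on the whole perturbation ball. The standard tools combine input-dependent bounds on the neurons, convex relaxations, and branch and bound \cite{Ehlers,Bunel,beta}. Verifying a given network is hard in the worst case \cite{Katz}, but the learner is free to choose a network that is easy to verify. This leads to a basic question: \emph{if a task has a small robust network, does it also have a small network whose robustness these tools can verify?}

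We show that it need not. The loss in radius can be $d^{1/2-2\alpha}$ for any $\alpha>0$, on data whose typical norm is of order $\sqrt d$. Our contributions are the following.
\begin{itemize}
\item \textbf{A Lower Bound for Every Network.} On an explicit task, any network that is correct on a non-negligible part of one class can be verified on almost none of the other, unless the verification has stretched-exponential size (Theorem~\ref{thm:main}). The bound covers bound propagation, multi-neuron and semidefinite relaxations, and branch and bound over all of them.
\item \textbf{Removal of Adaptivity.} Every small search tree has a leaf containing a member of one small family of large sets. The family does not depend on the input being verified (Theorem~\ref{thm:tree}).
\item \textbf{A Proximity Theorem for Semidefinite Relaxations.} Every small relaxation of a non-negligible part of the negative class comes close to almost every positive input, although the classes are far apart (Theorem~\ref{thm:near}).
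\item \textbf{A Maximal Price of Robustness.} Robustness costs no accuracy on this task, while verifiable robustness forces chance accuracy. A polynomial gap in radius persists in every $\ell_\nu$ norm with $1\le\nu<\infty$ (Corollaries~\ref{cor:price} and~\ref{cor:norms}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation and Semidefinite Size}
Unmarked norms are Euclidean or Hilbert norms. In particular, $\|\nabla^n\phi\|^2$ is the sum of the squared norms of all ordered partial derivatives of order $n$. Logarithms are natural unless marked. For a symmetric matrix put $\ngt(B)=\max\{0,-\lambda_{\min}(B)\}$, which is convex and subadditive.

A set has \emph{semidefinite size} at most $S$ if it is an affine image of the intersection of an affine space with the cone of positive semidefinite matrices of order at most $S$. Linear programs are the diagonal case. A strict inequality $s>0$ costs one $2\times2$ block.

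\subsection{Gaussian Smoothing}
Let $\Gamma$ be a standard Gaussian vector and $P_s\phi(z)=\E\phi(z+\sqrt s\,\Gamma)$. For bounded measurable $\phi$ and $s>0$, Parseval's identity for Hermite polynomials gives
\begin{equation}\label{eq:hermite}
\sum_{\ell\ge0}\frac{s^\ell}{\ell!}\|\nabla^\ell P_s\phi(z)\|^2=P_s(\phi^2)(z).
\end{equation}

\subsection{Degree and Bounded Independence}
Let $w$ be uniform on $\Sigma^t$, where $|\Sigma|=q$. A Hilbert-valued function of $w$ has \emph{degree} at most $k$ if it is a sum of functions of at most $k$ symbols each. Let $\Pi_k$ be the orthogonal projection onto these functions. For $C\subseteq[t]$ let $D_C=\prod_{a\in C}(\mathrm{Id}-\E_{w_a})$, and write $\|\cdot\|_w$ for the $L^2$ norm over $w$. The orthogonal decomposition of a product space \cite[Chapter 8]{OD} gives
\begin{gather}
\|\phi-\Pi_k\phi\|_w^2\le\sum_{|C|=k+1}\|D_C\phi\|_w^2,\label{eq:tail}\\
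\sup\|\Pi_k\phi\|\le(1+2t)^k\sup\|\phi\|,\qquad
\sup\|\Pi_k\phi\|\le(tq)^{k/2}\|\phi\|_w.\label{eq:sup}
\end{gather}
The first bound in \eqref{eq:sup} holds because the component indexed by $C$ is bounded by $2^{|C|}\sup\|\phi\|$. The second holds because the diagonal of the kernel of $\Pi_k$ equals its rank, which is at most $(tq)^k$.

A random word is \emph{$J$-wise uniform} if any $J$ of its symbols are independent and uniform. Every function of degree at most $J/2$ has the same $L^2$ norm under such a word as under $w$.

\section{Problem Formulation}

\subsection{Local Verification by Branch and Bound}
A \emph{model} is a measurable function $f:\R^d\to\R$, whose sign is its prediction, together with a list $z=(z_1,\dots,z_S)$ of measurable real \emph{features} that includes $f$. For a network, the features are the inputs, the pre- and post-activations, the output, and any fixed combinations of these.

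A \emph{box} $I\subseteq\R^S$ is a product of intervals, not necessarily closed or bounded. A \emph{relaxation scheme} assigns to each box a set $K(I)\subseteq\R^d\times\R$. A point $(y,v)\in K(I)$ stands for a perturbed input $y$ with features in $I$, and $v$ stands for $\|y\|^2$. The perturbation ball around $x$ becomes the halfspace
\[
H(x,r)=\{(y,v):\ v-2\langle x,y\rangle+\|x\|^2\le r^2\}.
\]

A \emph{search tree} is a binary tree in which each internal node splits the range of one feature into two complementary rays. Each leaf thus carries a box. The tree is a \emph{certificate} for the label $\sigma\in\{\pm1\}$ at $x$ with radius $r$ if every leaf box $I$ satisfies one of the following:
\begin{enumerate}
\item the interval that $I$ assigns to $f$ forces $\sigma f>0$;
\item $K(I)\cap H(x,r)=\emptyset$.
\end{enumerate}
The tree and its real thresholds may depend arbitrarily on $x$. We count only its leaves, and do not charge for finding it.

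\subsection{Standing Assumptions}
A model and its scheme have \emph{size} $S$ if there are at most $S$ features and the following conditions hold.

\begin{assumption}[Soundness]\label{as:sound}
If $z(y)\in I$, then $(y,\|y\|^2)\in K(I)$.
\end{assumption}
\begin{assumption}[Monotonicity]\label{as:mono}
If $I\subseteq I'$, then $K(I)\subseteq K(I')$.
\end{assumption}
\begin{assumption}[Tractability]\label{as:size}
Every $K(I)$ has semidefinite size at most $S$.
\end{assumption}

By soundness, a certificate proves that $\sigma f>0$ on the ball of radius $r$ around $x$.

\paragraph{Verifiers that are covered.}
For a ReLU network with $n$ neurons, consider the program with the following constraints:
\begin{itemize}
\item the affine equations of the network and the box constraints;
\item for each neuron, the closed convex hull of the graph of ReLU over its interval;
\item a positive semidefinite matrix of first and second moments, subject to the linearized identities $a(a-u)=0$ for $a=\mathrm{ReLU}(u)$ and the linearized products of pairs of box constraints.
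\end{itemize}
Let $v$ be the trace of the second moments of the input, and let $K(I)$ be the projection to $(y,v)$. This scheme satisfies all three assumptions with $S=\mathrm{poly}(n,d)$. Given the same bounds, it is at least as tight as interval propagation, linear bound propagation with any valid slopes \cite{CROWN,Salman}, the triangle relaxation \cite{Ehlers}, and the Euclidean version of the semidefinite relaxation of \cite{RSL}. Adding the multi-neuron hulls of \cite{kReLU} for all groups of $k$ neurons gives size $(n+d)^{O(k)}$.

A verifier need not be monotone itself. It suffices that such a scheme dominates it. When the verifier derives a bound $z_j\le\theta$, we split at $\theta$, and the child $z_j>\theta$ is a leaf of the second kind. When it branches on a neuron or an input coordinate, we make the same split. A run with $n'$ bound computations and branchings therefore gives a certificate with $O(n')$ leaves. This includes repeated bound tightening and the searches of \cite{Bunel,beta}.

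Global Lipschitz certificates for ReLU networks are a special case with two leaves. Products of spectral norms, and LipSDP with diagonal multipliers \cite{LipSDP}, use only squares of affine forms and the inequalities $(a-a')((u-a)-(u'-a'))\ge0$, where primes denote values at $x$. In the program above, this expression equals $a(a'-u')+a'(a-u)$, which is nonnegative.

\subsection{Price of Verifiable Robustness}
A \emph{task} is a pair of distributions $\mu_+,\mu_-$ for two equally likely labels. The \emph{verified accuracy} of a model is the probability that the true label has a certificate with the given radius and number of leaves. Let $\mathcal R_{\rm nom}$ denote the ordinary classification error.

Let $\mathcal F_{\rm ver}(N,r,\zeta)$ consist of the models of size at most $N$ whose own prediction has a certificate of radius $r$, with at most $N$ leaves, on all but a fraction $\zeta$ of the inputs. In analogy with \cite{MY}, define
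\[
\mathcal T_{\rm ver}(N,r,\zeta)=\inf_{f\in\mathcal F_{\rm ver}(N,r,\zeta)}\mathcal R_{\rm nom}(f)-\inf_f\mathcal R_{\rm nom}(f).
\]

\section{A Planted Task with a Small Robust Network}

\subsection{Codewords in Laplace Noise}
Fix $\alpha\in(0,1/4)$ and $m=\lceil18/\alpha\rceil$. Throughout, $p$ is a prime that is sufficiently large in terms of $\alpha$. Put
\begin{gather*}
t=\lfloor p/m\rfloor,\qquad \Sigma=\F_p^m,\qquad q=p^m,\qquad d=tq,\qquad L=p^{m-2},\\
\Lambda=\lfloor p^{1/(2m)}\rfloor,\qquad J=4m\Lambda,\qquad h=12\log p.
\end{gather*}
Then $p^m\le d\le p^{m+1}$, $d^\alpha\ge p^{18}$ and $\Lambda\ge d^{\alpha^2/700}$.

The coordinates of $\R^d$ are indexed by the \emph{sites} $[t]\times\Sigma$. A word $w\in\Sigma^t$ occupies the sites $(a,w_a)$, and $\xi(w)\in\{0,1\}^d$ is their indicator. A \emph{codeword} is a word of the form
\[
\big(g(m(a-1)),\,g(m(a-1)+1),\dots,g(ma-1)\big)_{a\in[t]},
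\]
where $g$ is a polynomial over $\F_p$ of degree less than $Jm$. This is a folded Reed--Solomon code. By interpolation, a uniform codeword is $J$-wise uniform.

Let $c_1,\dots,c_L$ be uniform codewords and $w_1,\dots,w_L$ uniform words. Let $G\in\R^d$ have coordinates with density $e^{-|s|}/2$. All of these are independent. The two classes are built from
\[
X=G+h\sum_{i=1}^L\xi(c_i),\qquad Y=G+h\sum_{i=1}^L\xi(w_i).
\]

\begin{proposition}[A small robust network]\label{prop:net}
There is a ReLU network $f^*$ of size $\mathrm{poly}(d)$ with $|f^*(y)-f^*(y')|\le\|y-y'\|_1$ on $\R^d$, such that $f^*(X)>d^{1-\alpha}$ and $f^*(Y)<-d^{1-\alpha}$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}
For a set $\Omega$ of sites, give nonnegative weights to the codewords contained in $\Omega$ so that each site carries total weight at most one. Let $\mathrm{pack}(\Omega)$ be the largest possible sum of weights, and put
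\[
F(\Omega)=\min\{\lfloor\mathrm{pack}(\Omega)\rfloor,\ (3Lt-|\Omega|)_+\}.
\]
Adding or removing a site changes $F$ by at most one.

\textbf{Computing $F$.} It suffices to list the codewords in $\Omega$ when $|\Omega|<3Lt$, and then solve a linear program. We follow Guruswami and Rudra \cite{GR}. Consider polynomials $Q(u,v_0,\dots,v_{m-1})$ of degree less than $t/2$ in $u$ and at most $t/(2Jm^2)$ in each $v_i$. They have $\Omega_m(tp^{m-1/2})>3Lt$ coefficients. Linear algebra therefore finds a nonzero $Q$ that vanishes at $(m(a-1),s)$ for every $(a,s)\in\Omega$.

If the codeword of $g$ lies in $\Omega$, then $Q(u,g(u),\dots,g(u+m-1))$ has degree less than $t$ and has $t$ roots, so it is zero. In the field $\F_p[u]/(u^p-u-1)$ we have $g(u+i)=g^{p^i}$. Hence $g$ is a root of $Q(u,v,v^p,\dots,v^{p^{m-1}})$. This polynomial in $v$ is nonzero and has degree less than $q$, since all individual degrees of $Q$ are less than $p$. Berlekamp's algorithm finds its roots in time $\mathrm{poly}(d)$. Thus $F$ has Boolean circuits of polynomial size.

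\textbf{The network.} Take the shifted Lov\'asz extension
\[
f^*(y)=\int_0^1F(\{s:y_s>h/3+\theta\})\,d\theta-L/4.
\]
It is $1$-Lipschitz for the $\ell_1$ norm. To compute it, clip $y_s-h/3$ to $[0,1]$, call the result $\bar y_s$, and sort these values into $0=\theta_0\le\theta_1\le\dots\le\theta_d\le\theta_{d+1}=1$. With $\Delta_i=\theta_{i+1}-\theta_i$,
\[
\min\{\Delta_i,(\bar y_s-\theta_i)_+\}=\Delta_i\mathbf 1[\bar y_s>\theta_i].
\]
On values in $\{0,\Delta_i\}$, the operations $\min$, $\max$ and $\Delta_i-(\cdot)$ simulate Boolean gates. A polynomial-size ReLU network therefore computes each $\Delta_iF(\{s:\bar y_s>\theta_i\})$ exactly. Their sum is the integral.

\textbf{The margin.} Each $c_i$ shares a site with another $c_j$ with probability at most $Lt/q\le1/p$. So with probability $1-o(1)$ at least $L/2$ of the codewords are disjoint, and $F\ge L/2$ on their union. The union of the $w_i$ contains a codeword with probability at most $p^{Jm}(L/q)^t=o(1)$. Otherwise $F=0$ on it.

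The expected number of sites with $|G_s|>h/3$ is $dp^{-4}\le L/p$, so with probability $1-o(1)$ there are at most $L/8$ of them. At all other sites, the sets in the integral agree with the union of the planted words. Hence $f^*(X)\ge L/8$ and $f^*(Y)\le-L/8$. Finally, $L/8\ge d/(8p^3)>d^{1-\alpha}$.
\end{proof}

Let $\mu_+$ and $\mu_-$ be the laws of $X$ and $Y$ conditioned on their respective margin events. Conditioning increases probabilities by a factor of at most two.

\subsection{Concentration of the Negative Class}
Shifting $n$ coordinates of $G$ by at most $h$ each multiplies its density by at most $e^{hn}=p^{12n}$. We use this fact here and in Theorem~\ref{thm:mult}.

\begin{proposition}[Concentration]\label{prop:conc}
If $\phi:\R^d\to\R$ is $1$-Lipschitz, then $\Pr[|\phi(Y)-\E\phi(Y)|>s]=O(e^{-s/(2p^6)})$.
\end{proposition}

\begin{proof}
A $1$-Lipschitz function of $G$ deviates from its mean by $s$ with probability $O(e^{-c_0s})$, with absolute constants \cite{BL}. It remains to treat $\bar\phi=\E_G\phi(Y)$, a function of $Lt$ independent symbols.

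Deleting the contribution of one symbol to $Y$ changes $\bar\phi$ by at most $h$. Write this change as the integral of a partial derivative, apply the density bound, and use $\|\nabla\phi\|\le1$. Its mean square over that symbol is then at most $h^2e^h/q$, whatever the other symbols are. So the Doob martingale of $\bar\phi$ has increments bounded by $2h$ and total conditional variance at most $Lth^2e^h/q\le p^{12}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\E\exp(\pm p^{-6}(\bar\phi-\E\bar\phi))\le e$. Combining the two tail bounds at $s/2$ proves the claim.
\end{proof}

\subsection{A Surrogate Adversary}
No negative input is close to a positive one. We construct a linear functional that nevertheless behaves like an average over negative inputs close to $X$. For a word $c$ define
\[
(\tau_c\phi)(z)=\Pi_\Lambda\big[w\mapsto\phi(z+h\xi(w))\big](c).
\]
This is a finite signed combination of translations, so it commutes with derivatives. It also fixes constants. For a uniform codeword $c$, bounded independence gives
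\begin{equation}\label{eq:step}
\E_c\|\tau_c\phi(z)\|^2\le\E_w\|\phi(z+h\xi(w))\|^2.
\end{equation}
Put $\varepsilon=p^{30}/q$, $\delta=\varepsilon/(35\Lambda^2)$ and $\tau=\tau_{c_L}\cdots\tau_{c_1}$. For measurable $\phi$ of polynomial growth, define
\[
\pE\phi=(\tau P_\varepsilon\phi)(G).
\]
This is a random variable on the same probability space as $X$. It satisfies
\begin{equation}\label{eq:basic}
\pE1=1,\qquad \E\|\pE\phi\|^2\le\E\|\phi(Y+\sqrt\varepsilon\,\Gamma)\|^2,\qquad
\pE\big[y\mapsto\|X-y\|^2\big]=\varepsilon d\le p^{31}.
\end{equation}
The second statement follows from \eqref{eq:step} and Jensen's inequality. The third holds because $\tau_c$ acts on quadratic polynomials as translation by $h\xi(c)$.

\section{Theoretical Guarantees}

We first remove the verifier's dependence on the input. We then show that $\pE$ nearly preserves products and positive semidefiniteness, and use it to construct feasible points of relaxations.

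\subsection{Adaptivity: One Family of Sets for All Search Trees}

\begin{theorem}[Fixed sets inside leaves]\label{thm:tree}
Fix a probability measure $\mu$, a set $A_0$ with $\mu(A_0)>0$, and $S$ features. Let $T\ge2$ be an integer and $M=(8ST)^{\log_2T}$. There is a family $\mathcal A$ of at most $M$ subsets of $A_0$, each of measure at least $\mu(A_0)/M$, with the following property. Every search tree with at most $T$ leaves has a leaf whose box contains $z(A)$ for some $A\in\mathcal A$.
\end{theorem}

\begin{proof}
Let $\theta=1/(4ST)$. For a set $A$ of positive measure, fix upper quantiles $u_j(A)$ with
\[
\mu(z_j>u_j(A)\mid A)\le\theta\le\mu(z_j\ge u_j(A)\mid A),
\]
and define lower quantiles $l_j(A)$ symmetrically. A \emph{tail move} intersects $A$ with one set $\{z_j\ge u_j(A)\}$ or $\{z_j\le l_j(A)\}$. It keeps at least a fraction $\theta$ of the measure. The \emph{trim move} intersects $A$ with all the sets $\{l_j(A)\le z_j\le u_j(A)\}$. It keeps at least a fraction $1-1/(2T)$.

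Let $\mathcal A$ consist of the sets reached from $A_0$ by fewer than $T$ moves, of which at most $\log_2T$ are tail moves. There is only one trim move, so a sequence is determined by its length and by the positions and types of its tail moves. Hence $|\mathcal A|\le T(1+2ST)^{\log_2T}\le M$. Each member has measure at least $\frac12\theta^{\log_2T}\mu(A_0)\ge\mu(A_0)/M$.

Given a tree, walk down from the root with $A=A_0$, keeping $z(A)$ inside the current box. Suppose the current node splits $z_j$. By symmetry, assume that the child with the upper ray has no more leaves than its sibling. If $u_j(A)$ lies in the upper ray, make the upper tail move for $z_j$ and enter that child. Otherwise $u_j(A)$ lies in the lower ray, so we can trim and enter the sibling. Each tail move at least halves the number of leaves below the current node. The walk therefore ends at a leaf with $A\in\mathcal A$.
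\end{proof}

\subsection{Multiplicativity: Products of Smooth Functions}

\begin{theorem}[Approximate multiplicativity]\label{thm:mult}
Let $g_1=P_\delta\phi_1$ and $g_2=P_\delta\phi_2$, where $|\phi_1|,|\phi_2|\le1$. With $\kappa=e^{-8\Lambda}$,
\[
\Pr\big[\,|\tau(g_1g_2)(G)-\tau g_1(G)\,\tau g_2(G)|>\kappa\,\big]\le\kappa.
\]
\end{theorem}

\begin{proof}
We replace the uniform words by codewords one at a time, and track a normalized form of the error.

\textbf{The potential.} Let $g^{(0)}=(g_1,g_2,g_1g_2)$, $g^{(i)}=\tau_{c_i}g^{(i-1)}$ and $\beta^2=\delta/(2e)$. Define
\[
V_i=\Big(1,\ \big(\beta^\ell\nabla^\ell g^{(i)}/\sqrt{\ell!}\big)_{\ell\ge0}\Big),\qquad
U_i=\frac{V_i}{\|V_i\|},\qquad
W_i=\sum_{\ell\ge0}\frac{(\delta/2)^\ell}{\ell!}\|\nabla^\ell g^{(i)}\|^2.
\]
We have $W_0\le3$. For $g_1$ and $g_2$ this follows from \eqref{eq:hermite}. For their product, apply \eqref{eq:hermite} to $\phi_1\otimes\phi_2$ on $\R^{2d}$ and restrict to the diagonal, which multiplies $\|\nabla^\ell\cdot\|^2$ by at most $2^\ell$. By \eqref{eq:step}, $\E W_i(z)\le3$ and $\E\|V_i(z)\|^2\le4$ for every $z$.

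For a vector $u$ in the Hilbert space containing $V_i$, let $u^0$ be its first coordinate and $u^1,u^2,u^3$ its coordinates with $\ell=0$. Put $\psi(u)=u^0u^3-u^1u^2$. Then $|\psi(u)-\psi(u')|\le\frac12\|u-u'\|\,\|u+u'\|$. The error in the theorem is $\psi(V_L(G))$. Our potential is
\[
\Psi_i=\Big(\E\,\psi\Big(U_i\Big(G+h\sum_{l>i}\xi(w_l)\Big)\Big)^2\Big)^{1/2},\qquad\Psi_0=0.
\]

\textbf{Derivative bounds.} Drop the index $i$, and let $1\le n\le t$. Put $a_\ell=\beta^{2\ell}\|\nabla^\ell g\|^2/\ell!$, so that $\|V\|^2=1+\sum a_\ell$ and $W=\sum e^\ell a_\ell$. For $b\ge n$ we have $\ell^n\le b^n(1+e^{\ell-b})$. Hence
\[
\|\nabla^nV\|^2\le\beta^{-2n}\sum_\ell\ell^na_\ell\le(b/\beta^2)^n\Big(\sum_\ell a_\ell+e^{-b}W\Big).
\]
Taking $b=t$ gives $\E\|\nabla^nV\|^2\le6(t/\beta^2)^n$. Taking $b=t+\log(1+W)$ gives
\[
\|\nabla^nV\|\le(b/\beta^2)^{n/2}\|V\|,\qquad \E b^n\le t^n\,\E(1+W)\le4t^n.
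\]

The map $V\mapsto V/\|V\|$ extends holomorphically, with norm at most $2$, to the complex ball of radius $\|V\|/10$ around $V$. By Cauchy's estimate, its $s$-th derivative has multilinear norm at most $2(10s/\|V\|)^s$. The chain rule expresses $\nabla^nU$ as a sum over at most $n^n$ set partitions, so
$\|\nabla^nU\|\le2(10n^2)^n(b/\beta^2)^{n/2}$. For both $\Phi=V_i$ and $\Phi=U_i$ we conclude that
\begin{equation}\label{eq:deriv}
\sup_z\E\|\nabla^n\Phi(z)\|^2\le(1600\,t^5/\beta^2)^n.
\end{equation}

\textbf{Low degree in one word.} Fix $i\ge1$. Let $\omega$ collect $G$, the codewords $c_l$ with $l<i$, and the words $w_l$ with $l>i$. For $\Phi\in\{V_{i-1},U_{i-1}\}$ consider
\[
\Phi_\omega(w)=\Phi\Big(G+h\sum_{l>i}\xi(w_l)+h\xi(w)\Big).
\]
Let $C\subseteq[t]$ have $n\ge1$ elements. Take the mixed difference of this expression obtained by switching off the contributions of the symbols in $C$. Every term other than $\Phi_\omega(w)$ is independent of some symbol in $C$, so $D_C$ annihilates it. Since $D_C$ is an orthogonal projection, $\|D_C\Phi_\omega\|_w$ is at most the norm of the mixed difference.

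That difference is the integral, over $[0,h]^n$, of the partial derivative of $\Phi$ in the sites $(a,w_a)$, $a\in C$. Apply Cauchy--Schwarz, and remove the shifts at these sites by the density bound for $G$. The point of evaluation then no longer depends on the symbols in $C$. Averaging over these symbols gives
\[
\E_\omega\|D_C\Phi_\omega\|_w^2\le\Big(\frac{h^2e^h}{q}\Big)^n\sup_z\E\|\nabla^n\Phi(z)\|^2\le p^{-12n},
\]
where we used \eqref{eq:deriv} and $q\beta^2=p^{30}/(70e\Lambda^2)$. By \eqref{eq:tail},
\begin{equation}\label{eq:decay}
\E_\omega\|\Phi_\omega-\Pi_k\Phi_\omega\|_w^2\le p^{-10k}\qquad\text{for all }k.
\end{equation}

\textbf{One replacement.} Now write $V(w)$ and $U(w)$ for the two functions $\Phi_\omega$. Put $k=m\Lambda$, $\widehat V=\Pi_\Lambda V$ and $\widehat U=\Pi_kU$. By definition,
\[
\Psi_{i-1}^2=\E_\omega\|\psi(U)\|_w^2,\qquad
\Psi_i^2=\E_\omega\big\|\psi(\widehat V/\|\widehat V\|)\big\|_c^2,
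\]
where $\|\cdot\|_c$ is the $L^2$ norm over a uniform codeword. By \eqref{eq:decay} and Markov's inequality, outside a set of $\omega$ of probability $6p^{-2\Lambda}$,
\[
\|V\|_w\le p^\Lambda,\qquad\|V-\widehat V\|_w\le p^{-4\Lambda},\qquad\|U-\widehat U\|_w\le p^{-4k}.
\]
Fix such an $\omega$. By \eqref{eq:sup}, both $\widehat U$ and $\widehat V$ are bounded by $p^k$. Since $U=U^0V$,
\[
\widehat U-\widehat U^0\widehat V=(\widehat U-U)+U^0(V-\widehat V)+(U^0-\widehat U^0)\widehat V.
\]
Together with $\|U\|=1$, this yields
\[
\|\widehat U-\widehat U^0\widehat V\|_w\le p^{-3\Lambda},\qquad
\big\|\,\|\widehat U\|^2-1\big\|_w\le p^{-3\Lambda},\qquad
\|\psi(\widehat U)\|_w\le\|\psi(U)\|_w+p^{-3\Lambda}.
\]
The three functions on the left have degree at most $2k=J/2$, so they have the same norms over codewords.

Outside a fraction $2p^{-2\Lambda}$ of the codewords, the first two functions are therefore at most $p^{-2\Lambda}$ in norm. At such a codeword, $\widehat U$ is within $3p^{-2\Lambda}$ of one of the vectors $\pm\widehat V/\|\widehat V\|$. The form $\psi$ is even and bounded by $1/2$ on unit vectors, so
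\[
\big\|\psi(\widehat V/\|\widehat V\|)\big\|_c\le\|\psi(U)\|_w+2p^{-\Lambda}.
\]
Including the exceptional $\omega$ gives $\Psi_i\le\Psi_{i-1}+4p^{-\Lambda}$.

\textbf{Summing the steps.} We obtain $\Psi_L\le4Lp^{-\Lambda}$. If $|\psi(V_L(G))|>\kappa$, then either $\|V_L(G)\|^2>8/\kappa$ or $|\psi(U_L(G))|>\kappa^2/8$. These events have total probability at most $\kappa/2+64\kappa^{-4}\Psi_L^2\le\kappa$.
\end{proof}

\subsection{Positivity: Semidefinite Constraints Are Nearly Preserved}

\begin{theorem}[Approximate matrix positivity]\label{thm:pos}
Let $B$ be a measurable function from $\R^d$ to the symmetric matrices of order $n\le e^\Lambda$, with $0\preceq B\preceq\mathrm{Id}$. Then $\E\ngt(\pE B)\le2e^{-\Lambda}$.
\end{theorem}

\begin{proof}
We write $P_\varepsilon B$ as a sum of smoothed squares and a small remainder. Let $\E_s$ denote expectation at the point $Y+\sqrt s\,\Gamma$.

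\textbf{Extracting one square.} For any function $R$ with $0\preceq R\preceq\mathrm{Id}$, put
\[
Q=P_\delta\sqrt R,\qquad R'=P_\delta R-Q^2=\E\big(\sqrt R(\cdot+\sqrt\delta\,\Gamma)-Q\big)^2.
\]
Then $0\preceq R'\preceq\mathrm{Id}$. The scalar inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, expanded in two eigenbases, gives
\[
\tr(Z\log Z-Z\log Z'-Z+Z')\ge\|\sqrt Z-\sqrt{Z'}\|^2
\]
for positive semidefinite $Z,Z'$ when the range of $Z$ lies in that of $Z'$. Apply it with $Z=R(y+\sqrt\delta\,\Gamma)$ and $Z'=\E Z=P_\delta R(y)$. The mean $Q(y)$ minimizes the expected squared distance to $\sqrt Z$. Hence, for $s\ge\delta$,
\begin{equation}\label{eq:entropy}
\E_s\tr(R\log R)-\E_{s-\delta}\tr(P_\delta R\log P_\delta R)\ge\E_{s-\delta}\tr R'.
\end{equation}

\textbf{Iteration.} Start with $(R,s)=(B,\varepsilon)$, and call $\lambda=\E_s\tr R$ the mass. Stop when $\lambda<e^{-2\Lambda}$. Otherwise, if $\E_{s-\delta}\tr R'\le\lambda/2$, set aside the term $P_{s-\delta}(Q^2)$ and pass to $(R',s-\delta)$. If not, pass to $(P_\delta R,s-\delta)$.

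There are at most $5\Lambda$ steps of the first kind, since the initial mass is at most $e^\Lambda$. A step of the second kind preserves $\lambda$, and by \eqref{eq:entropy} it lowers $\E_s\tr(R\log R)$ by more than $\lambda/2$. This quantity is at most $0$, and by Jensen's inequality it is at least $\lambda\log(\lambda/n)\ge-3\Lambda\lambda$. So at most $6\Lambda$ such steps occur in a row. The process stops within $35\Lambda^2=\varepsilon/\delta$ steps and gives
\[
P_\varepsilon B=\sum_{i}P_{s_i}(Q_i^2)+P_sR,\qquad\E_s\|R\|^2\le\E_s\tr R<e^{-2\Lambda},
\]
with at most $5\Lambda$ terms in the sum.

\textbf{Applying $\tau$.} By \eqref{eq:step}, the remainder contributes at most $e^{-\Lambda}$ to $\E\ngt(\pE B)$. Each $P_{s_i}(Q_i^2)$ is an average of functions $Q^2$, where $Q$ is a translate of $Q_i$. Every entry of $Q$ has the form $P_\delta\phi$ with $|\phi|\le1$.

Apply Theorem~\ref{thm:mult} to the $n^3$ products that occur in $Q^2$. Except with probability $n^3\kappa$, the matrix $\tau(Q^2)(G)$ is within $n^2\kappa$ in operator norm of $(\tau Q(G))^2\succeq0$. Also $\E\|\tau(Q^2)(G)\|^2\le n$. By Cauchy--Schwarz,
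\[
\E\ngt(\tau(Q^2)(G))\le n^2\kappa+n^2\sqrt\kappa\le2e^{-2\Lambda}.
\]
Convexity and subadditivity give the total bound $10\Lambda e^{-2\Lambda}+e^{-\Lambda}\le2e^{-\Lambda}$.
\end{proof}

\subsection{Proximity: Small Relaxations Reach the Opposite Class}

\begin{theorem}[Proximity]\label{thm:near}
Let $\Pr[Y\in A]\ge e^{-\Lambda}$. Let $K$ have semidefinite size at most $e^{\Lambda/4}$ and contain $(y,\|y\|^2)$ for every $y\in A$. Then
\[
\Pr\big[K\cap H(X,2p^{17})=\emptyset\big]\le7e^{-\Lambda/2}.
\]
\end{theorem}

\begin{proof}
Put $\rho=p^{17}$ and $Y'=Y+\sqrt\varepsilon\,\Gamma$. The planted part of $X$ or $Y$ has norm at most $hLt\le d/2$. So for $s\ge d$, each of $\|X\|$, $\|Y\|$ and $\|Y'\|$ exceeds $s$ with probability $O(de^{-s/(4\sqrt d)})$.

\textbf{Rounding to $A$.} Choose a finite $1$-net $A'$ inside $A\cap\{\|y\|\le d\}$, and let $\pi(y)$ be a nearest point of $A'$ to $y$. We have $\|Y-\pi(Y)\|\le1$ with probability at least $e^{-\Lambda}/2$. By Proposition~\ref{prop:conc}, this distance has mean $O(p^6\Lambda)$ and exponential tails at scale $2p^6$. The norm of $\sqrt\varepsilon\,\Gamma$ has mean at most $p^{15.5}$ and Gaussian tails. With $b(y)=(1,2y-\pi(y))\in\R^{d+1}$, it follows that
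\[
R_1(y)=(\|y-\pi(y)\|^2-\rho^2)_+,\qquad R_2(y)=\mathbf 1[\|y\|>d]\,b(y)b(y)^\top
\]
both have $L^2$ norm at most $e^{-p}$ under $Y'$.

\textbf{Normalizing the program.} For each $y\in A'$ choose a feasible matrix $Z(y)\succeq0$ that maps to $(y,\|y\|^2)$. Work on the sum of their ranges, of dimension $n\le e^{\Lambda/4}$. (If $n=0$, omit $B_1$ below.) Let $\bar Z$ maximize the determinant over the convex hull of these matrices. Then $\bar Z$ is feasible, and first-order optimality gives $\tr(\bar Z^{-1}Z(y))\le n$ for all $y\in A'$. Consequently each of
\[
B_1=\frac{\bar Z^{-1/2}Z(\pi(y))\bar Z^{-1/2}}{n},\qquad
B_2=\Big(1-\frac{\|y-\pi(y)\|^2}{\rho^2}\Big)_+,\qquad
B_3=\mathbf 1[\|y\|\le d]\,\frac{bb^\top}{10d^2}
\]
satisfies the hypothesis of Theorem~\ref{thm:pos}. By that theorem, \eqref{eq:basic} and Markov's inequality, with probability at least $1-7e^{-\Lambda/2}$ we have $\|X\|\le d$ and
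\[
\ngt(\pE B_i)\le e^{-\Lambda/2}\quad(i=1,2,3),\qquad\|\pE R_i\|\le e^{-\Lambda/2}\quad(i=1,2).
\]
Fix such an outcome.

\textbf{An exactly feasible point.} Put $\eta=e^{-\Lambda/4}$ and
\[
Z^*=\frac{\pE[Z\circ\pi]+\eta\bar Z}{1+\eta}.
\]
The bound for $B_1$ gives $Z^*\succeq0$. Since $\pE1=1$, the matrix $Z^*$ is an affine combination of the $Z(y)$, so it satisfies the affine constraints. Its image $(y^*,v^*)$ lies in $K$, and
\[
(1+\eta)\big(v^*-2\langle X,y^*\rangle+\|X\|^2\big)\le\pE\|X-\pi(y)\|^2+4d^2\eta.
\]

To bound the right side, use the parallelogram identity
\[
\|X-\pi(y)\|^2=2\|X-y\|^2+2\|y-\pi(y)\|^2-\|X-2y+\pi(y)\|^2.
\]
By \eqref{eq:basic}, $\pE\|X-y\|^2\le p^{31}$. Since $\|y-\pi(y)\|^2=\rho^2-\rho^2B_2+R_1$, its image under $\pE$ is at most $\rho^2+o(1)$. The last squared norm is the sum of the quadratic forms of $bb^\top=10d^2B_3+R_2$ at the vectors $(X_s,-e_s)$. Its image is thus at least $-O(d^4e^{-\Lambda/2})=-o(1)$. The total is at most $2p^{31}+2\rho^2+o(1)\le4\rho^2$, so $(y^*,v^*)\in H(X,2\rho)$.
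\end{proof}

\subsection{Separation: The Price of Verifiable Robustness}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $\alpha\in(0,1/4)$. For infinitely many $d$ there is a task $(\mu_+,\mu_-)$ on $\R^d$ with the following properties, where $N=\exp(d^{\alpha^2/1500})$.
\begin{enumerate}
\item \textbf{Robustness is easy.} A ReLU network of size $\mathrm{poly}(d)$ almost surely gives the correct label on the whole Euclidean ball of radius $d^{1/2-\alpha}$ around the input.
\item \textbf{Verification fails for every model.} Take any model $f$ and relaxation scheme of size at most $N$, with $\mu_-(f\le0)\ge1/N$. Outside a set of $\mu_+$-measure at most $1/N$, no input has a certificate for the label $+1$ with radius $d^\alpha$ and at most $N$ leaves.
\end{enumerate}
In particular, every model of size at most $N$ has verified accuracy at most $1/2+1/N$ at radius $d^\alpha$ with $N$ leaves.
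\end{theorem}

\begin{proof}
Part 1 follows from Proposition~\ref{prop:net} and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$.

For part 2, apply Theorem~\ref{thm:tree} to the law of $Y$, with $T=\lfloor N\rfloor$ and $A_0=\{f\le0\}$. Then $\Pr[Y\in A_0]\ge1/(2N)$ and $\log M=O(d^{\alpha^2/750})=o(\Lambda)$. Every $A\in\mathcal A$ therefore has probability at least $e^{-\Lambda}$.

Let $I_A$ be the smallest box containing $z(A)$. By Assumptions~\ref{as:sound} and~\ref{as:size}, Theorem~\ref{thm:near} applies to $K(I_A)$. Since $2p^{17}\le d^\alpha$, a union bound shows that
\[
K(I_A)\cap H(x,d^\alpha)\ne\emptyset\qquad\text{for all }A\in\mathcal A,
\]
except for a set of $x$ of $\mu_+$-measure at most $14Me^{-\Lambda/2}\le1/N$.

Take any $x$ outside this set and any search tree with at most $N$ leaves. Some leaf box $I$ contains some $I_A$. This leaf does not force $f>0$, because $A$ is a nonempty subset of $\{f\le0\}$. By Assumption~\ref{as:mono}, $K(I)$ meets $H(x,d^\alpha)$. So the tree is not a certificate.

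Finally, if $\mu_-(f\le0)<1/N$, then less than a fraction $1/N$ of the negative class is classified correctly. The accuracy bound thus holds in both cases.
\end{proof}

\begin{corollary}[Maximal price]\label{cor:price}
On this task, $\mathcal T_{\rm ver}(N,d^\alpha,\zeta)\ge1/2-\zeta-1/N$ for every $\zeta\ge0$. In contrast, a polynomial-size network with global Lipschitz constant at most $d^{-1/2+\alpha}$ has zero error and margin at least one.
\end{corollary}

\begin{proof}
A model in $\mathcal F_{\rm ver}(N,d^\alpha,\zeta)$ has verified accuracy at least $1-\zeta-\mathcal R_{\rm nom}$. The network $f^*/d^{1-\alpha}$ proves the second claim, and shows that the unconstrained risk is zero.
\end{proof}

For an $\ell_\nu$ ball, define certificates in the same way, with a leaf of the second kind whenever the projection of $K(I)$ to $\R^d$ misses the ball.

\begin{corollary}[Other norms]\label{cor:norms}
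Let $1\le\nu<\infty$. The network $f^*$ is almost surely correct at $\ell_\nu$ radius $d^{1/\nu-\alpha}$. Every model of size at most $N/2$ has verified accuracy at most $1/2+1/N$, with $N$ leaves, at $\ell_\nu$ radius $d^{\alpha+(1/\nu-1/2)_+}$. The ratio of these radii is $d^{\min\{1/2,1/\nu\}-2\alpha}$.
\end{corollary}

\begin{proof}
The first claim follows from $\|\cdot\|_1\le d^{1-1/\nu}\|\cdot\|_\nu$. For the second, intersect each $K(I)$ with $\{v\ge\|y\|^2\}$. This preserves the assumptions and adds at most $d+1$ to the size. Any point of the new set in $H(x,d^\alpha)$ has $\|y-x\|\le d^\alpha$, and so projects into the stated $\ell_\nu$ ball. An $\ell_\nu$ certificate is therefore a Euclidean certificate for the new scheme.
\end{proof}

\section{Discussion and Pathways to Stronger Verifiers}

\textbf{Training and Architecture.} Theorem~\ref{thm:main} applies to every model within the size bound. No regularizer, whether global or aligned with adversarial trajectories, can produce a network that escapes it. Neither can added depth, large weights, or new activations with tractable relaxations.

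\textbf{The Source of the Obstruction.} Certification on this task is computationally easy. By Proposition~\ref{prop:net}, the prediction of $f^*$ is constant on the open ball of radius $|f^*(x)|/\sqrt d$, and this number takes one forward pass to compute. What fails is the method of proof used by the verifiers, and so worst-case hardness results could not explain the failure.

\textbf{Methods Outside the Model.} We do not cover arbitrary input-dependent cutting planes or branching directions, the reuse of learned clauses across branches, or moment relaxations that multiply the ball constraint by other polynomials. Probabilistic certificates such as randomized smoothing are also outside the model. These are natural candidates for getting past the bound.

\textbf{Scope.} The task is synthetic and the result is asymptotic. We have not optimized the exponent in $N$. The proof gives no gap for $\ell_\infty$, because it relies on Euclidean concentration to bring every non-negligible set close to a typical input.

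\section{Related Work}

\textbf{Limits of neural verification.} Katz et al.\ \cite{Katz} proved worst-case hardness for a given network. Salman et al.\ \cite{Salman} identified the best layerwise convex relaxation and observed a gap on trained networks. Baader et al.\ \cite{BMMV} showed that single-neuron relaxations cannot give exact bounds for certain simple functions under any ReLU encoding. With no size restriction, however, even interval-certified networks are universal approximators \cite{BMV}. Our bound is quantitative, allows a polynomial loss in radius, and survives branching and semidefinite constraints. Lower bounds for branch and bound in integer programming, such as \cite{DDM}, concern a given formulation. Here the network, the relaxation and the tree are all free.

\textbf{Expressivity under global constraints.} Mumcu and Yilmaz \cite{MY} compare globally and directionally constrained classes by inclusion, and their work motivated our question. Spectrally constrained networks are now known to be universal Lipschitz approximators \cite{Goujon,MFS}, and depth lower bounds are known for several Lipschitz architectures \cite{ZJHW,Huang}. Hertrich and Loho \cite{HL} used extension complexity to bound the size of monotone and input-convex networks. These results concern restricted architectures rather than input-dependent verification.

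\textbf{Lower bounds for fixed relaxations.} Lee, Raghavendra and Steurer \cite{LRS} proved lower bounds for general semidefinite relaxations, using quantum entropy to approximate matrix functions by low-degree squares. Theorem~\ref{thm:pos} follows that general plan. The closest result to Theorem~\ref{thm:near} is the recent preprint \cite{shift}, which uses bounded independence to show that shifted Hamming-distance matrices can have exponential nonnegative and semidefinite rank. We claim no priority for that phenomenon. We prove the version needed here, which has Euclidean radius $d^\alpha$ and allows both the set $A$ and the failure probability to be stretched-exponentially small. Normalizing semidefinite factors by a congruence goes back to \cite{BDP}.

\textbf{Other borrowed ideas.} Following the smaller subtree, as in Theorem~\ref{thm:tree}, is the idea behind decision-tree rank \cite{EH} and the Prover--Delayer game \cite{PI}. The replacement argument of Theorem~\ref{thm:mult}, with a test function built from all derivatives, is inspired by Kane \cite{Kane} and by Kelley and Meka \cite{KM}. Planted codes were used in \cite{HW,BHJK} to separate efficient algorithms from low-degree tests. The list-recovery algorithm is adapted from \cite{GR}.

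\section{Conclusion}

Local reasoning does not always remove the Price of Robustness. There are tasks on which a small network is robust at nearly the scale of the data, yet branch and bound with semidefinite relaxations needs stretched-exponential size to verify any network appreciably above chance at a much smaller radius. On such tasks, progress requires a stronger kind of certificate. Whether the same separation holds for $\ell_\infty$ perturbations, or for verifiers that learn cuts and clauses, is left open.

\begin{thebibliography}{99}\small
\bibitem{BMV} M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. ICLR, 2020.
\bibitem{BMMV} M. Baader, M. N. M\"uller, Y. Mao, M. Vechev. Expressivity of ReLU-networks under convex relaxations. ICLR, 2024.
\bibitem{BL} S. Bobkov, M. Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107, 1997.
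\bibitem{BDP} J. Bri\"et, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.} 153, 2015.
\bibitem{BHJK} R.-D. Buhai, J.-T. Hsieh, A. Jain, P. K. Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360, 2025.
\bibitem{Bunel} R. Bunel et al. Branch and bound for piecewise linear neural network verification. \emph{JMLR} 21, 2020.
\bibitem{DDM} S. S. Dey, Y. Dubey, M. Molinaro. Lower bounds on the size of general branch-and-bound trees. \emph{Math. Program.} 198, 2023.
\bibitem{Ehlers} R. Ehlers. Formal verification of piece-wise linear feed-forward neural networks. ATVA, 2017.
\bibitem{EH} A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. \emph{Inform. and Comput.} 82, 1989.
\bibitem{shift} \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.} arXiv:2612.35578, 2026.
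\bibitem{LipSDP} M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. NeurIPS, 2019.
\bibitem{Goujon} A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
\bibitem{GR} V. Guruswami, A. Rudra. Explicit codes achieving list decoding capacity: error-correction with optimal redundancy. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{HL} C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.
\bibitem{HW} J. Holmgren, A. S. Wein. Counterexamples to the low-degree conjecture. ITCS, 2021.
\bibitem{Huang} Y. Huang. Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038.
\bibitem{Kane} D. M. Kane. A small PRG for polynomial threshold functions of Gaussians. FOCS, 2011.
\bibitem{Katz} G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. CAV, 2017.
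\bibitem{KM} Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134, 2021.
\bibitem{LRS} J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC, 2015.
\bibitem{MY} F. Mumcu, Y. Yilmaz. Robustness of agentic AI systems via adversarially-aligned Jacobian regularization. arXiv preprint, March 2026.
\bibitem{MFS} D. Murari, T. Furuya, C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions.} Cambridge University Press, 2014.
\bibitem{PI} P. Pudl\'ak, R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. SODA, 2000.
\bibitem{RSL} A. Raghunathan, J. Steinhardt, P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS, 2018.
\bibitem{Salman} H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS, 2019.
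\bibitem{kReLU} G. Singh, R. Ganvir, M. P\"uschel, M. Vechev. Beyond the single neuron convex barrier for neural network certification. NeurIPS, 2019.
\bibitem{beta} S. Wang et al. Beta-CROWN: efficient bound propagation with per-neuron split constraints for neural network robustness verification. NeurIPS, 2021.
\bibitem{ZJHW} B. Zhang, D. Jiang, D. He, L. Wang. Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective. NeurIPS, 2022.
\bibitem{CROWN} H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. NeurIPS, 2018.
\end{thebibliography}

\end{document}
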